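# High-Dimensional Composite Quantile Regression: Exact Pass Complexity with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quantile regression (CQR) combines robustness with efficiency, but it is defined by a large linear program. Moon and Zhou (2022) smoothed its loss so that it can be fitted by a gradient method that stores no large matrix. We ask whether some other low-memory algorithm could converge as quickly without smoothing, and prove that none can. For designs with i.i.d. sub-Gaussian entries and $p\asymp n$, we determine exactly how closely the $L_1$-penalized CQR estimator, smoothed or not, can be approximated in $T$ passes over the data with $o(n^2)$ bits of memory. The computations themselves are unrestricted. The optimal error is given by a scalar delay equation and is attained with $O(n\log n)$ bits. Without smoothing it is asymptotic to $C_*/T$ for an explicit $C_*$, and with a fixed bandwidth it decays geometrically. We also find the exact round complexity of distributed protocols that exchange $o(n^2)$ bits. No moment of the errors is assumed.

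## 1 Introduction

Let $y=\mathbf x^{\rm T}\beta^*+\varepsilon$ be a linear model in which the dimension $p$ is comparable to the sample size $n$ and the error $\varepsilon$ may be skewed and heavy-tailed. The composite quantile regression of Zou and Yuan (2008) estimates $\beta^*$ by adding check losses at $q$ quantile levels. It needs no moments and typically loses little efficiency relative to least squares. Its main drawback is computational.

Two remedies are in use. Interior point methods (Portnoy and Koenker, 1997) and the ADMM algorithm of Gu and Zou (2020) keep the check loss and store a matrix with order $(n\wedge p)^2$ entries. Convolution smoothing (Fernandes, Guerre and Horta, 2021; He et al., 2023) changes the loss so that gradient methods, which store a few vectors, become effective. Moon and Zhou (2022) developed the second remedy for sparse CQR. They showed that smoothing does not bias the population slope, and reported large savings in running time. Such comparisons concern particular algorithms. They leave open whether the unsmoothed estimator is inherently harder to compute.

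We settle this question in the proportional regime. Consider any algorithm that reads the observations $T$ times and carries $o(n^2)$ bits from one observation to the next. We exhibit a function $e(T)$ such that its output $\tilde\beta$ and the penalized CQR estimator $\hat\beta$ satisfy
$$
\|\tilde\beta-\hat\beta\|_2\ge e(T)-o_P(1),
$$
and we show that no larger function has this property. There are three main consequences.

1. Without smoothing, accuracy $\delta$ requires either quadratic memory or about $C_*/\delta$ passes. With a fixed bandwidth, order $\log(1/\delta)$ passes are necessary and sufficient.
2. Memory between $n\log n$ and $o(n^2)$ is of no use: the optimal error is the same throughout this range.
3. Adding quantile levels reduces the difficulty. For the unpenalized estimator with small $p/n$, the constant $C_*$ is inversely proportional to the sum of the error densities at the $q$ quantiles.

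Most earlier lower bounds restrict the operations of the algorithm. Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) count matrix–vector products for linear systems. Celentano, Montanari and Wu (2020) show that approximate message passing (AMP) is statistically optimal within a class of first-order methods. The multi-round distributed bounds of Arjevani and Shamir (2015) rest on a structural assumption on the messages. Our bound restricts only the number of bits retained. It also covers discrete designs, for which one exact matrix–vector product can reveal the whole matrix.

Among results that restrict only memory, Dagan, Kur and Shamir (2019) treat linear prediction in one pass. Sharan, Sidford and Valiant (2019) and OpenAI (2026) treat regression from fresh samples, with lower bounds at most logarithmic in the accuracy. Marsden et al. (2022) and Blanchard (2024) obtain memory–query trade-offs for constructed oracle problems, and Vempala, Wang and Woodruff (2020) study worst-case communication. To our knowledge, no pass lower bound polynomial in $1/\delta$ was known for a regression estimator under subquadratic memory, and the exact optimal error was not known even for one pass.

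The proof is a continuous form of pointer chasing (Nisan and Wigderson, 1993). We build an iteration that converges to $\hat\beta$ and whose increments play the role of pointers. A coupling of Marton (1986) shows that $o(n^2)$ bits about a block of the design say nothing about its action on a new random direction. Hence no algorithm can predict an increment before its turn. The iteration combines the martingale construction of incremental AMP (Montanari, 2019) with sequential updates (Manoel et al., 2015). Its parameters solve the fixed-point equations of robust regression (El Karoui et al., 2013; Donoho and Montanari, 2016), which Zhou, Claeskens and Bradic (2020) studied for composite losses.

Section 2 gives the setting, Section 3 the main results, and Section 4 the iteration behind both the upper and lower bounds. Proofs are in the appendix.

## 2 Composite quantile regression with limited memory

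### 2.1 Preliminaries

We observe $y_i=\mathbf x_i^{\rm T}\beta^*+\varepsilon_i$ for $i=1,\dots,n$, and write $X$ for the design matrix. Fix levels $0<\tau_1<\dots<\tau_q<1$, a bandwidth $h\ge0$ and a penalty level $\lambda\ge0$. Let $\rho_\tau(u)=u\{\tau-1(u<0)\}$, $K_h(u)=K(u/h)/h$ and $\ell_{h,k}=\rho_{\tau_k}*K_h$, with $\ell_{0,k}=\rho_{\tau_k}$. Put
$$
\ell(u,\alpha)=\frac1q\sum_{k=1}^q\ell_{h,k}(u-\alpha_k).
$$
The estimator is
$$
(\hat\alpha,\hat\beta)\in\mathop{\rm argmin}_{\alpha\in\mathbb R^q,\ \beta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\ell(y_i-\mathbf x_i^{\rm T}\beta,\alpha)+\frac{\lambda}{\sqrt n}\|\beta\|_1\Big\}.\tag{2.1}
$$
This is the CQR-Lasso if $h=0$ and its smoothed version if $h>0$. Every statement about $\hat\beta$ holds simultaneously for all minimizers. We impose the following conditions.

* **(A1)** The entries of $X$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. Moreover $p/n\to\kappa\in(0,\infty)$, and either $\lambda>0$ or $\kappa<1$.
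* **(A2)** The errors are i.i.d., independent of $X$, with continuous distribution function $F$. The empirical distribution of $b_j=\sqrt n\beta_j^*$ converges weakly to the law of a random variable $B$.
* **(A3)** $K$ is a bounded symmetric density with finite first moment, and $\{K>0\}$ is an interval.

Sparsity corresponds to an atom of $B$ at zero. The case $\lambda=0$ includes the oracle estimator of a sparse model, with $p$ replaced by the size of the support.

### 2.2 Streaming and distributed algorithms

A *$T$-pass algorithm with memory $M$* reads observations $1,\dots,n$ in this order, $T$ times. Its state lies in $\{0,1\}^M$. Each update is an arbitrary measurable function of the state, the current observation, the time and an independent random seed. The output $\tilde\beta$ is a function of the final state and the seed.

At finite precision, this class contains the majorize-minimization algorithm of Moon and Zhou (2022). It also contains cyclic stochastic gradient and row-action methods, limited-memory quasi-Newton methods, and methods that keep sketches or selected rows.

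In a *$T$-round protocol with $m$ machines*, the observations are split into $m\ge2$ consecutive blocks of size $n/m+O(1)$. In each round the machines write on a common board in turn. Each message is an arbitrary function of the writer's block, the board and the seed. The machine with the last turn produces $\tilde\beta$. Only the total length of the board is restricted.

As usual in average-case complexity, an algorithm may depend on the distribution of its input, here including $F$ and $\beta^*$. This strengthens the lower bounds. Proposition 3.4 gives upper bounds that do not use $\beta^*$.

### 2.3 Population parameters

Let $Z$ be standard normal and independent of $(\varepsilon,B)$, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable. Following the Hilbert space approach of Bellec and Koriyama (2023), consider the convex program
$$
\begin{aligned}
\text{minimize}\quad&J=E\{\ell(\varepsilon-sZ-V,\alpha)-\ell(\varepsilon,0)\}+\kappa\lambda E(|B+\Theta|-|B|)\\
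\text{subject to}\quad&\sqrt\kappa\,\|\Theta\|\le s,\qquad \|V\|\le\kappa E(Z\Theta),
\end{aligned}\tag{2.2}
$$
over $s\in\mathbb R$, $\alpha\in\mathbb R^q$, $V\in L^2(\varepsilon,Z)$ and $\Theta\in L^2(B,Z)$. Let $J_*$ be its value. Given $\gamma,\nu>0$ and $\alpha$, define the functions $\eta$ and $\psi$ by
$$
\eta(b,x)=\mathop{\rm argmin}_\theta\{\nu\theta^2/2-x\theta+\lambda|b+\theta|\},\qquad \psi(w)\in\partial_u\ell(w-\gamma\psi(w),\alpha).
$$
Writing $\eta'=\partial_x\eta$, we have $\nu\eta'=1(|\nu b+x|>\lambda)$ and $0\le\gamma\psi'\le1$ almost everywhere. The function $\psi$ is bounded and nonconstant.

**Proposition 2.1.** *Under (A1)–(A3), the set of minimizers of (2.2) is nonempty and bounded, and all minimizers have the same $s=\sigma>0$. At any minimizer both constraints are equalities, and there are $\omega,\gamma,\nu>0$ such that $\Theta=\eta(B,\omega Z)$ and $V=\gamma\psi(W)$, where $W=\varepsilon-\sigma Z$. Moreover,*
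$$
\sigma^2=\kappa E\eta(B,\omega Z)^2,\quad\gamma=\kappa E\eta'(B,\omega Z),\quad\omega^2=E\psi(W)^2,\quad\nu=E\psi'(W).\tag{2.3}
$$

Fix one minimizer and call its intercept vector $\alpha^\circ$. Let $(Z,Z_u)$ be standard bivariate normal with correlation $u$, and set
$$
\mathcal C(u)=\frac{\kappa}{\sigma^2}E\{\eta(B,\omega Z)\eta(B,\omega Z_u)\},\qquad
\mathcal R(u)=\frac1{\omega^2}E\{\psi(\varepsilon-\sigma Z)\psi(\varepsilon-\sigma Z_u)\}.
$$
With $\Gamma=\mathcal R\circ\mathcal C$, define $U$ and $U_m$ by
$$
U(t)=\int_{(t-1)_+}^t\Gamma(U(s))\,ds,\qquad t\ge0,\tag{2.4}
$$
$$
U_m(t)=\frac1m\sum_{0\le j<m\wedge mt}\Gamma(U_m(t-j/m)),\qquad t=\tfrac1m,\tfrac2m,\dots.\tag{2.5}
$$

**Lemma 2.2.** *The functions $\mathcal C$ and $\mathcal R$ are strictly increasing and Lipschitz, with $\mathcal C(1)=\mathcal R(1)=1$, $\mathcal C(0)\ge0$ and $\mathcal R(0)>0$. The function $\Gamma$ is 1-Lipschitz, $\Gamma(u)>u$ for $u<1$, and*
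$$
\vartheta:=\Gamma'(1)=\gamma E\psi'(W)^2/\nu\in(0,1].
$$
*Equations (2.4) and (2.5) have unique solutions, which take values in $[0,1)$ and increase to 1.*

## 3 Complexity analysis

### 3.1 Optimal error after $T$ passes

Define
$$
e(T)=\sigma\sqrt{1-\mathcal C(U(T))},\qquad e_m(T)=\sigma\sqrt{1-\mathcal C(U_m(T))}.
$$
The proofs show that $\|\hat\beta-\beta^*\|_2\to\sigma$ in probability. Thus $e(T)/\sigma$ is the ratio of optimization error to statistical error.

**Theorem 3.1.** *Assume (A1)–(A3), and fix an integer $T\ge1$ and $\delta>0$.*

*(i) For every sequence of $T$-pass algorithms with memory $o(n^2)$, with probability tending to one,*
$$
\|\tilde\beta-\hat\beta\|_2\ge e(T)-\delta.
$$

*(ii) There is a $T$-pass algorithm with memory $O(n\log n)$ such that, for all large $n$, $\|\tilde\beta-\hat\beta\|_2\le e(T)+\delta$ with probability at least $1-\delta$.*

By a diagonal argument, part (i) implies that an algorithm beating $e(T)-\delta$ with probability $1/2$ needs at least $cn^2$ bits for large $n$, where $c>0$ does not depend on $n$. The exponent 2 is optimal. With $O(n^2\log n)$ bits one can keep a rounded copy of the data, which determines $\hat\beta$ up to $o_P(1)$ by Lemma A.2.

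The obstruction persists when each machine has unlimited memory.

**Theorem 3.2.** *For each fixed $m\ge2$, Theorem 3.1 holds for $T$-round protocols with $m$ machines, with $e_m(T)$ in place of $e(T)$ and total communication in place of memory.*

### 3.2 The roles of smoothing and of the quantile levels

If $h=0$, then $\gamma\psi'$ is the indicator of a set $\mathcal I$ consisting of at most $q$ disjoint bounded intervals, one for each distinct $\alpha_k^\circ$. Let $f_W$ and $f_Y$ be the densities of $W$ and $Y=\nu B+\omega Z$, and put
$$
S=\sum_{w\in\partial\mathcal I}f_W(w)+\kappa\sqrt{\nu/\gamma}\,\{f_Y(\lambda)+f_Y(-\lambda)\}1(\lambda>0)\in(0,\infty).
$$

**Theorem 3.3.** *Assume (A1)–(A3), and let $T\to\infty$.*

*(i) If $h=0$, then*
$$
e(T)\sim\frac{C_*}{T},\qquad e_m(T)\sim\Big(1-\frac1m\Big)\frac{C_*}T,\qquad C_*=\frac{3\sqrt\pi\,\gamma\nu}{2S}.
$$

*(ii) If $h>0$, then $\vartheta<1$ and $-T^{-1}\log e(T)\to r$, where $r>0$ solves $\vartheta(e^{2r}-1)=2r$. In particular $r\le\log(1/\vartheta)$. If $K$ is supported on $[-1,1]$ and $F$ has a density bounded by $\bar f$, then $1-\vartheta\le2qh\bar f/(\gamma\nu)$.*

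*(iii) If $\lambda=0$, then $\gamma\nu=\kappa$. If also $h=0$ and $F$ has a bounded continuous density $f$ that is positive at the $q$ quantiles, then*
$$
C_*\sim\frac{3\sqrt\pi\,\kappa}{4\sum_{k=1}^qf(F^{-1}(\tau_k))}\qquad\text{as }\kappa\to0.
$$

Smoothing therefore changes the complexity of the problem itself. In this regime the bandwidth must not vanish. If $h_n\to0$, the objective is uniformly within $o(1)$ of the unsmoothed one, so by Lemma A.2 the lower bound for $h=0$ applies. Moon and Zhou's observation that smoothing leaves the population slope unchanged is what makes a fixed bandwidth a reasonable choice.

The algorithm in Theorem 3.1(ii) uses $\beta^*$, and serves to show that the lower bound is exact. The orders in Theorem 3.3 can be attained without this knowledge.

**Proposition 3.4.** *Assume in addition that $\max_j|b_j|\le B_0$. There are $T$-pass algorithms with memory $O(n\log n)$, depending on the model only through $\kappa$, $F$, $B_0$ and the law of $B$, with $\|\tilde\beta-\hat\beta\|_2\le\bar e(T)+o_P(1)$. Here $\bar e(T)=O(1/T)$ if $h=0$, and $\bar e(T)$ decays geometrically if $h>0$.*

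All of these results concern computing $\hat\beta$, with $n\to\infty$ before $T\to\infty$. They do not cover general correlated designs, or algorithms that reshuffle the observations between passes.

## 4 Algorithms

### 4.1 A blockwise incremental algorithm

Put $A=X/\sqrt n$ and $\theta=\sqrt n(\beta-\beta^*)$. For vectors of any length, write $\langle v,w\rangle_n=v^{\rm T}w/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. Then $\|\beta-\beta'\|_2=\|\theta-\theta'\|_n$. We write $v\approx w$ if $\|v-w\|_n\to0$ in probability.

For $u,v\in[0,1]$, define
$$
\eta_u(b,x)=E\eta(b,x+\omega\sqrt{1-u}\,Z),\qquad\psi_v(w)=E\psi(w-\sigma\sqrt{1-v}\,Z).
$$
These functions act coordinatewise, and we suppress the argument $b$.

Split the rows into $m\ge2$ blocks and visit them cyclically. Let $A_t$ and $\varepsilon^t$ be the rows and errors of the block visited at turn $t$. That turn produces vectors $x^t,\theta^t\in\mathbb R^p$, vectors $z^t,\psi^t$ indexed by the block, and deterministic levels $u_t,v_t$.

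> **Algorithm 1.** Choose integers $L_t\ge1$. Start from $x^0=0$, $u_0=0$ and $\theta^0=\eta_0(0)$. If $\mathcal C(0)=0$, take $\theta^0=0$.
>
> At turn $t$, recall the previous visit to the block:
> $$(\bar\theta,\bar z,\bar\psi,\bar v,\bar{\mathcal C},\bar{\mathcal R})=(\theta^{t-m},z^{t-m},\psi^{t-m},v_{t-m},\mathcal C(u_{t-m}),\mathcal R(v_{t-m})).$$
> All six are set to zero if $t\le m$. Put $\theta^{(-1)}=\bar\theta$, $c_0=0$ and
> $$(x,\theta,u,z,\psi,v)^{(0)}=(x^{t-1},\theta^{t-1},u_{t-1},\bar z,\bar\psi,\bar v).$$
> For $l=1,\dots,L_t+1$, compute
> $$v^{(l)}=\bar v+\mathcal C(u^{(l-1)})-\bar{\mathcal C},\qquad u^{(l)}=u_{t-1}+\{\mathcal R(v^{(l)})-\bar{\mathcal R}\}/m,$$
> $$a_l=\theta^{(l-1)}-\theta^{(l-2)},\quad\zeta_l=A_ta_l-\gamma c_{l-1},\quad z^{(l)}=z^{(l-1)}+\zeta_l,\quad\psi^{(l)}=\psi_{v^{(l)}}(\varepsilon^t-z^{(l)}),$$
> $$c_l=\psi^{(l)}-\psi^{(l-1)},\quad\xi_l=A_t^{\rm T}c_l+\tfrac\nu m a_l,\quad x^{(l)}=x^{(l-1)}+\xi_l,\quad\theta^{(l)}=\eta_{u^{(l)}}(x^{(l)}).$$
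> The result of turn $t$ is the state at $l=L_t$. Step $L_t+1$ is discarded and is needed only in the analysis.

Let $\mathcal W_t=\{j\ge1:t-m<j\le t\}$, and let $D_t=\mathcal C(u^{(L_t)})-\mathcal C(u^{(L_t-1)})$ measure the step discarded at turn $t$. By induction,
$$
u_t=\frac1m\sum_{j\in\mathcal W_t}\mathcal R(v_j),\qquad\mathcal C(u_t)-v_t=\sum_{1\le j\le t,\ j\equiv t\ (\mathrm{m}\mathrm{o}\mathrm{d}\ m)}D_j.\tag{4.1}
$$
The same induction shows that all levels lie in $[0,1]$ and increase strictly with $l$. The one exception is the first step of turn 1 when $\mathcal C(0)=0$, where $a_1=\zeta_1=0$.

Set $D=m^{-1}\sum_{t\ge1}D_t$. We make $D$ small in one of two ways.

* For streaming, take $L_t=1$ and $m$ large. The sum telescopes, so $D\le1/m$.
* For a fixed number of machines, take each $L_t$ large. The sequence $u^{(l)}$ is increasing and bounded, so $D_t\to0$ as $L_t\to\infty$.

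### 4.2 Unpredictability of the increments

Let $w^t=(\zeta_l,\xi_l)_{l\le L_t+1}$ collect the increments of turn $t$. Let $\mathcal N_t$ be the law under which all their coordinates are independent centered normal variables with
$$
\operatorname{Var}(\zeta_{l,i})=\sigma^2(v^{(l)}-v^{(l-1)}),\qquad\operatorname{Var}(\xi_{l,j})=\omega^2(u^{(l)}-u^{(l-1)}).\tag{4.2}
$$
The next result is the core of the paper.

**Proposition 4.1.** *Fix $m$, the sequence $(L_t)$ and a number of turns $t_*$. Consider any deterministic protocol among the $m$ blocks that writes $o(n^2)$ bits, and condition on the errors. On an enlarged probability space there are a filtration $(\mathcal F_t)$ and vectors $\tilde w^t\approx w^t$ such that, for each $t\le t_*$:*

* *the first $t$ messages and $\tilde w^t$ are $\mathcal F_t$-measurable;*
* *$\tilde w^t$ has law $\mathcal N_t$ and is independent of $\mathcal F_{t-1}$.*

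## A Proof of main results

Statements of convergence in probability are proved conditionally on the errors and the seed, and then hold unconditionally by dominated convergence. Almost surely, the empirical distribution of the errors in each block converges to $F$. By (A1), $\|A\|_{\rm op}\le C$ with probability tending to one. Up to an additive constant, the objective in (2.1) is
$$
J_n(\theta,\alpha)=\frac1n\sum_i\{\ell(\varepsilon_i-(A\theta)_i,\alpha)-\ell(\varepsilon_i,0)\}+\frac\lambda n\sum_j(|b_j+\theta_j|-|b_j|).
$$
We use three published results.

**(T1) Coupling** (Marton, 1986). Let $\mathsf X$ have $N$ independent components, and let $\Pi$ take at most $e^H$ values. From $(\mathsf X,\Pi)$ and an independent uniform variable, one can construct a copy $\mathsf X'$ of $\mathsf X$ that is independent of $\Pi$ and satisfies
$$
E\,\#\{i:\mathsf X_i\ne\mathsf X_i'\}\le\sqrt{NH/2}.
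$$
This is Marton's transportation inequality applied to each conditional law, followed by Jensen's inequality.

**(T2) State evolution** (Wang, Zhong and Fan, 2024, rectangular white-noise case). Let $G$ be $n'\times p$ with i.i.d. entries distributed as those of $A$, where $n'/n\to\kappa'>0$. Let the rows and columns carry side information that is independent of $G$, with empirical laws converging, with all moments, to sub-Gaussian limits.

Let $a_l$ be a coordinatewise function of $\xi_1,\dots,\xi_{l-1}$ and the column information. Let $c_l$ be a coordinatewise function of $\zeta_1,\dots,\zeta_l$ and the row information. Assume these functions are continuous, of polynomial growth, and uniformly Lipschitz in the $\xi$'s and $\zeta$'s. Define
$$
\zeta_l=Ga_l-\sum_{j<l}\kappa E(\partial a_l/\partial\xi_j)\,c_j,\qquad\xi_l=G^{\rm T}c_l-\sum_{j\le l}\kappa'E(\partial c_l/\partial\zeta_j)\,a_j.
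$$
The expectations refer to centered Gaussian variables, independent of the side information, with $E\zeta_j\zeta_l=\kappa Ea_ja_l$ and $E\xi_j\xi_l=\kappa'Ec_jc_l$. If these covariance matrices are nonsingular, then the joint empirical laws on rows and on columns converge to these limits in the Wasserstein distance $W_2$. The iteration may start on either side.

**(T3) Gordon's inequality** (in the form of Thrampoulidis, Oymak and Hassibi, 2015). Let $G$ have i.i.d. $N(0,1/n)$ entries, and let $g,g'$ be independent standard normal vectors. If $\varphi$ is continuous and $(\theta,\alpha)$ and $d$ range over compact sets, then
$$
P\Big\{\min_{\theta,\alpha}\max_d\,\big(\varphi(\theta,\alpha,d)-\langle d,G\theta\rangle_n\big)<c\Big\}\le2P\Big\{\min_{\theta,\alpha}\max_d\,\big(\varphi(\theta,\alpha,d)-\|\theta\|_n\langle g,d\rangle_n-\|d\|_n\langle g',\theta\rangle_n\big)\le c\Big\}.
$$

### A.1 Proof of Proposition 2.1

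*Existence.* The objective is convex and continuous, and the feasible set is closed and convex. The origin is feasible with $J=0$. It therefore suffices to show that the feasible points with $J\le0$ form a bounded set.

Suppose instead that $s+|\alpha|\to\infty$ along a sequence of such points. Divide all variables and $J$ by $s+|\alpha|$, and take a weak limit. The constraints keep the rescaled $V$ and $\Theta$ bounded in $L^2$, so the contributions of $\varepsilon$, $B$ and $h$ vanish by uniform integrability. The limit is feasible, has $s+|\alpha|=1$, and satisfies
$$
q^{-1}\sum_kE\rho_{\tau_k}(-sZ-V-\alpha_k)+\kappa\lambda E|\Theta|\le0.
$$
Hence $\lambda\Theta=0$, and $s^2+\alpha_k^2=\|V\|^2\le\kappa^2\|\Theta\|^2\le\kappa s^2$ for all $k$. If $\lambda>0$ or $\kappa<1$, this forces $s=0$ and $\alpha=0$, a contradiction.

*The equations.* Slater's condition holds. So there are multipliers $\mu,\omega\ge0$ for the two constraints, common to all minimizers. At a minimizer put $R=\varepsilon-sZ-V$. For some $\Psi\in\partial_u\ell(R,\alpha)$,
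$$
\mu=-E(Z\Psi),\qquad\Psi\in\omega\,\partial\|V\|,\qquad\omega Z\in\lambda\,\partial|B+\Theta|+\mu\kappa^{-1/2}\,\partial\|\Theta\|.\tag{A.1}
$$

Suppose $\omega=0$. Then $\Psi=0$, so $R$ is bounded, and $\mu=0$, so the point minimizes $J$ without constraints. Each $\ell_{h,k}$ has a unique minimizer by (A3), so $R$ is constant. Thus $\|V\|^2=s^2+E(\varepsilon-R)^2>s^2$, which is infeasible if $\kappa<1$. If $\lambda>0$, then $\Theta=-B$ and feasibility gives $V=0$, again a contradiction. Hence $\omega>0$.

Since $Z$ is unbounded, the last relation in (A.1) now gives $\mu>0$. If $s=0$, then $V=0$, and $\Psi$ is a function of $\varepsilon$ because $F$ is continuous. That would give $\mu=0$, so $s>0$. Both constraints are equalities by complementary slackness.

Put $\nu=\mu/s$. The last relation in (A.1) says that $\Theta=\eta(B,\omega Z)$. Stein's lemma gives $\|V\|=\kappa E(Z\Theta)=\omega\gamma$, where $\gamma=\kappa E\eta'>0$. Therefore $\Psi=V/\gamma=\psi(\varepsilon-sZ)$ and $\|\Psi\|=\omega$. Finally, $\mu=sE\psi'$. This proves (2.3).

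*Uniqueness of $s$.* The second constraint is an equality at two minimizers and at their midpoint. So $V_1$ and $V_2$ are positively proportional, and $\Psi_1=\Psi_2$. By continuity, $\psi_1(y-s_1z)=\psi_2(y-s_2z)$ for all $z$ and all $y$ in the support of $F$. If $s_1\ne s_2$, two distinct values of $y$ show that $\psi_2$ is periodic. This is impossible for a nonconstant monotone function. ∎

### A.2 Proof of Lemma 2.2

By the Hermite expansion, $\mathcal C$ and $\mathcal R$ are power series with nonnegative coefficients summing to one. Gaussian integration by parts gives
$$
\mathcal C'(u)=\frac{\kappa\omega^2}{\sigma^2}E\{\eta'(B,\omega Z)\eta'(B,\omega Z_u)\},\qquad\mathcal R'(u)=\frac{\sigma^2}{\omega^2}E\{\psi'(\varepsilon-\sigma Z)\psi'(\varepsilon-\sigma Z_u)\}.\tag{A.2}
$$
Both are positive on $(-1,1]$. Since $\kappa E\eta'^2=\gamma/\nu$ and $E\psi'^2\le\nu/\gamma$, we have $\Gamma'\le\Gamma'(1)=\vartheta\le1$.

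The function $\psi_0$ of Section 4.1 is strictly increasing, so $\mathcal R(0)=E\psi_0(\varepsilon)^2/\omega^2>0$. Thus $\Gamma(u)-u$ is nonincreasing, analytic on $(-1,1)$, positive at 0 and zero at 1. It is therefore positive for $u<1$.

Extend $\Gamma$ by 1 to the right of 1. Then (2.4) is a Lipschitz Volterra equation and has a unique solution. Its derivative $\Gamma(U(t))-\Gamma(U(t-1))1(t>1)$ stays positive. There is no first time at which $U=1$, because the integrand would be below 1 until then. The limit of $U$ is a fixed point of $\Gamma$, hence equals 1. For (2.5), the same conclusions follow by induction, since $u\mapsto u-\Gamma(u)/m$ is strictly increasing. ∎

### A.3 Proof of Proposition 4.1

**Step 1: one turn with a fresh matrix.** Run turn $t$ with $A_t$ replaced by a copy $G$ that is independent of a σ-field $\mathcal F$. Suppose the inputs are $\mathcal F$-measurable and have the form
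$$
x^{t-m}=\bar x,\qquad x^{t-1}=\bar x+g,\qquad z^{t-m}=\bar z.
$$
Here $\bar x$, $g$ and $\bar z$ are independent, with i.i.d. centered normal coordinates of variances $\omega^2u_{t-m}$, $\omega^2(u_{t-1}-u_{t-m})$ and $\sigma^2v_{t-m}$. Levels with nonpositive index are zero. Let $E_g$ denote integration over $g$ alone. We claim:

* (a) the increments satisfy $w\approx\tilde w$ for some $\tilde w\sim\mathcal N_t$ independent of $\mathcal F$;
* (b) if $t>m$, then $E_ga_l\approx0$ and $E_gc_l\approx0$ for every $l$.

We first check that the turn has the form in (T2). The side information consists of the Gaussian inputs, $\arctan b_j$ and $\arctan\varepsilon_i$. The maps $\eta_u$ and $\psi_v$ extend continuously to infinite values of $b$ and $\varepsilon$.

For a standard Brownian motion $\mathsf B$, the processes $\eta_u(B,\omega\mathsf B_u)$ and $\psi_v(\varepsilon-\sigma\mathsf B_v)$ are martingales, with
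$$
\kappa E\eta_u^2=\sigma^2\mathcal C(u),\quad\kappa E\eta_u'=\gamma,\quad E\psi_v^2=\omega^2\mathcal R(v),\quad E\psi_v'=\nu.\tag{A.3}
$$
By induction on $l$, the limiting variables $a_l$ and $c_l$ are successive increments of these martingales, where the first increment includes the initial value if $t\le m$. So the covariance matrices in (T2) are diagonal, with the positive entries (4.2). The mean derivatives in (A.3) do not depend on the level, so the correction terms reduce to $-\gamma c_{l-1}$ and $\nu a_l/m$, as in Algorithm 1. Hence (T2) applies.

To prove (b), run the turn twice in succession, with the same $(G,\bar x,\bar z)$ and independent inputs $g,g'$. For $t>m$, each limiting variable $a_l'$ or $c_l'$ of the second run has conditional mean zero given the first run. The concatenation therefore also has the form in (T2), with diagonal covariances. It follows that $\langle a_l,a_l'\rangle_n\to0$ and $\langle c_l,c_l'\rangle_n\to0$ in probability.

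Now $\|E_ga_l\|_n^2=E_{g,g'}\langle a_l,a_l'\rangle_n$, and likewise for $c_l$. When $\|G\|_{\rm op}$ and $\|\bar x\|_n$ are bounded, $\|a_l\|_n+\|c_l\|_n\le C(1+\|g\|_n)$. Uniform integrability gives (b).

To prove (a), fix $\iota>0$. Partition the row side information and the column side information into finitely many continuity sets, and replace each value by a representative of its cell. The turn is Lipschitz in its Gaussian inputs, and bounded and Lipschitz in $b_j$ and $\varepsilon_i$. For a fine enough partition, the resulting increments $w'$ satisfy $\|w-w'\|_n\le\iota$ with probability tending to one.

Given $\mathcal F$, the law of $w'$ is invariant under the group $\mathfrak S$ of row and column permutations that preserve the cells. Draw $\mathsf Z\sim\mathcal N_t$ independently. Choose $\varpi\in\mathfrak S$ to minimize $\|w'-\varpi\mathsf Z\|_n$, breaking ties uniformly. By invariance, $\varpi$ is uniform given $(\mathcal F,\mathsf Z)$. Hence $\varpi\mathsf Z\sim\mathcal N_t$ independently of $\mathcal F$.

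By (T2), $w$ and $\mathsf Z$ have the same $W_2$ limit within each cell, so $\min_{\varpi'\in\mathfrak S}\|w-\varpi'\mathsf Z\|_n\to0$. Therefore $\|w-\varpi\mathsf Z\|_n\le2\iota+o_P(1)$. Letting $\iota\to0$ slowly proves (a).

**Step 2: enlarging the protocol.** Let the machine acting at turn $t$ also run turn $t$ of Algorithm 1 from the increments already on the board. It publishes the new increments, clipped to $[-n,n]$ and rounded to multiples of $1/n$. This costs $O(n\log n)$ bits per turn. By Lipschitz continuity, the published vector $\hat w^t$ satisfies $\hat w^t\approx w^t$.

Let $\Pi_t$ be the enlarged board after turn $t$. It takes $e^{o(n^2)}$ values. Put $\mathcal F_t=\sigma(\Pi_t,\chi_1,\dots,\chi_t)$, where the $\chi_j$ are independent uniform variables. Each event $\{\Pi_t=\text{const}\}$ is a product of events about the individual blocks. Therefore the blocks are conditionally independent given $\mathcal F_t$.

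**Step 3: induction on $t$.** Suppose $\tilde w^j$ has been constructed for $j<t$. Build the inputs $(\bar x,g,\bar z)$ of turn $t$ from these Gaussian increments. This changes $w^t$ by $o_P(1)$ in $\|\cdot\|_n$, and the inputs have the law required in Step 1.

If $t\le m$, then $A_t$ is independent of $\mathcal F_{t-1}$, and we take $G=A_t$. If $t>m$, apply (T1) to the entries of $A_t$ and the variable $\Pi_{t-m}$. We obtain a copy $G$ that is independent of $\mathcal F_{t-m}$ and differs from $A_t$ in an expected $o(n^2)$ entries. Put $\Delta=A_t-G$. The entries of $X$ have a finite fourth moment, so the Cauchy–Schwarz inequality gives
$$
E\|\Delta\|_{\rm F}^2=o(n).\tag{A.4}
$$

The block $A_t$ is silent during turns $t-m+1,\dots,t-1$. Hence $(A_t,G)$ is conditionally independent of $\mathcal F_{t-1}$ given $\mathcal F_{t-m}$. In particular, $G$ is independent of $\mathcal F_{t-1}$. The vector $g$ is $\mathcal F_{t-1}$-measurable and independent of $\mathcal F_{t-m}$, so it is also independent of $(\mathcal F_{t-m},A_t,G)$.

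Let $a_l,c_l$ be the vectors computed with $G$. When $\|G\|_{\rm op}\le C$, they are Lipschitz functions of $g$ with constants that do not depend on $n$. By the Gaussian Poincaré inequality, their covariance matrices under $E_g$ are at most $C'I$. Therefore
$$
E_g\|\Delta a_l\|_n^2\le C'\|\Delta\|_{\rm F}^2/n+\|\Delta\|_{\rm op}^2\|E_ga_l\|_n^2=o_P(1),
$$
by (A.4) and (b). The same bound holds for $\Delta^{\rm T}c_l$. Since $g$ is independent of everything held fixed, $A_ta_l\approx Ga_l$ and $A_t^{\rm T}c_l\approx G^{\rm T}c_l$. By induction on $l$, the turns run with $A_t$ and with $G$ agree up to $o_P(1)$.

Claim (a), with $\mathcal F=\mathcal F_{t-1}$, now gives $\tilde w^t\sim\mathcal N_t$ that is independent of $\mathcal F_{t-1}$ and satisfies $\tilde w^t\approx\hat w^t$. Finally, use $\chi_t$ to resample $\tilde w^t$ from its conditional law given $(\Pi_t,\chi_1,\dots,\chi_{t-1})$. This preserves these properties and makes $\tilde w^t$ measurable with respect to $\mathcal F_t$. ∎

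### A.4 Convergence of Algorithm 1 to the estimator

**Lemma A.1.** *For every $c>0$ there is $D_*>0$ with the following property. If $D\le D_*$, then for every sufficiently large fixed $t$ we have $u_t\ge1-c$ and, with probability tending to one,*
$$
J_n(\theta^t,\alpha^\circ)\le J_*+c,\qquad\big|\|\theta^t\|_n-\sigma\big|\le c.
$$

*Proof.* By (4.1),
$$
\Big|u_t-\frac1m\sum_{j\in\mathcal W_t}\Gamma(u_j)\Big|\le\mathcal R'(1)D.\tag{A.5}
$$
So $u_\infty=\lim_tu_t$ satisfies $\Gamma(u_\infty)-u_\infty\le\mathcal R'(1)D$. By Lemma 2.2, $u_\infty\to1$ as $D\to0$, uniformly in $m$. Proposition 4.1 and (A.3) give $\|\theta^t\|_n^2\to\sigma^2\mathcal C(u_t)$.

Sum the definition of $\zeta_l$ over all steps of all visits to one block. This gives
$$
A_j\theta^j=z^j+\gamma\psi^j+\zeta^{\rm dis},
$$
where $\zeta^{\rm dis}$ is the sum of the discarded increments. Its coordinates have limiting variance $\sigma^2\{\mathcal C(u_j)-v_j\}\le\sigma^2(1-v_j)$. Hence the limiting coordinate of $A_j\theta^j$ is within $C\sqrt{1-v_j}$, in $L^2$, of $\sigma\mathsf B_1+\gamma\psi(\varepsilon-\sigma\mathsf B_1)$.

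Similarly, the limiting coordinate of $\theta^t$ is within $C\sqrt{1-u_t}$ of $\eta(B,\omega\mathsf B_1)$. For $j\in\mathcal W_t$, we also have $\|A_j(\theta^t-\theta^j)\|_n^2\le C(u_t-u_{t-m})+o_P(1)$. The loss and penalty are Lipschitz, so Proposition 2.1 yields
$$
J_n(\theta^t,\alpha^\circ)\le J_*+C\Big\{1-u_t+\frac1m\sum_{j\in\mathcal W_t}(1-v_j)+m(u_t-u_{t-m})\Big\}^{1/2}+o_P(1),
$$
with $C$ independent of $m$. As $t\to\infty$ with $m$ fixed, the expression in braces tends to $2-u_\infty-\mathcal C(u_\infty)+D$, which is small when $D$ is small. ∎

**Lemma A.2.** *For every $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$, the set $\{J_n\le J_*+c\}$ is nonempty and compact, and any two of its points satisfy $\|\theta-\theta'\|_n\le\delta$.*

*Proof.* Take $0<\iota<\sigma$ with $16\sigma\iota\le\delta^2$. Take $M_0$ larger than $|\alpha|$ at every minimizer of (2.2). Put
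$$
\mathcal O=\{(s,\alpha):|s-\sigma|<\iota,\ |\alpha|<M_0\},\qquad\mathcal B=\{(\theta,\alpha):(\|\theta\|_n,\alpha)\in\partial\mathcal O\}.
$$
We will show that
$$
P\big(\min_{\mathcal B}J_n\le J_*+c_n\big)\to0\qquad\text{for every sequence }c_n\to0.\tag{A.6}
$$

Granting this, for some $c\in(0,\iota)$ the sublevel set misses $\mathcal B$ with probability at least $1-\delta/2$ for large $n$. It is convex, and by Lemma A.1 it contains a point with $(\|\theta\|_n,\alpha)\in\mathcal O$. So all its points have this property. The parallelogram law, applied to two points and their midpoint, gives
$$
\|\theta-\theta'\|_n^2\le4(\sigma+\iota)^2-4(\sigma-\iota)^2\le\delta^2.
$$
It remains to prove (A.6). As in Oymak and Tropp (2018), we treat the large coordinates separately.

*Step 1: large coordinates.* Let $(\theta,\alpha)$ attain the minimum over $\mathcal B$. The set $\mathcal S=\{j:|\theta_j|>\log n\}$ has size $O(n/\log^2n)$. Let $\theta^\dagger$ be the restriction of $\theta$ to $\mathcal S$, rounded to integers. It takes $e^{o(n)}$ values.

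Apply (T1) with the rows of $A$ as components. We obtain a copy of $A$ that is independent of $\theta^\dagger$ and differs from $A$ in $o_P(n)$ rows. By Cauchy–Schwarz, this changes $J_n$ by $o_P(1)$, uniformly over bounded $\|\theta\|_n$.

It therefore suffices to prove (A.6) for an arbitrary deterministic sequence of such vectors $\theta^\dagger$, with $\mathcal B$ replaced by the set of points $(\theta^\dagger+\theta',\alpha)$ such that:

* $\theta'$ vanishes on $\mathcal S$ and $\|\theta'\|_\infty\le\log n$;
* $(\|\theta^\dagger+\theta'\|_n,\alpha)$ is within $C/\log n$ of $\partial\mathcal O$.

*Step 2: Gaussian replacement.* Mollify $\ell$ at scale $1/\log n$. Replace the set by a net of mesh $1/\log n$ in the supremum norm, which has $\exp\{O(n\log\log n)\}$ points. Replace the minimum by
$$
-(n\log n)^{-1}\log\sum\exp\{-(n\log n)J_n\}.
$$
These changes alter the value by $o_P(1)$. For $j\notin\mathcal S$, the first three derivatives of the resulting function in $A_{ij}$ are $O(n^{-1}\log^5n)$.

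Compose it with a smooth cutoff of width $1/\log n$. Replace the entries in the columns outside $\mathcal S$ by Gaussian entries, one at a time, following Lindeberg's method (Chatterjee, 2006). The first two moments match, so Taylor's formula bounds the total change in expectation by
$$
O\big(np\cdot n^{-3/2}\cdot n^{-1}\log^Cn\big)=o(1).
$$
We may thus assume that these columns are Gaussian.

*Step 3: comparison.* The vector $N=A\theta^\dagger$ is independent of the Gaussian columns. Its coordinates are i.i.d., centered and uniformly sub-Gaussian, with variance $\|\theta^\dagger\|_n^2$. The penalty on $\mathcal S$ contributes $o(1)$.

Write $\ell(\cdot,\alpha)$ through its convex conjugate, which is continuous on a fixed compact interval, and apply (T3) given $N$. Replacing $\langle g',\theta'\rangle_n$ by its positive part can only decrease the comparison value. By the minimax theorem, that value is therefore at least, up to $o(1)$, the minimum of
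$$
\frac1n\sum_i\{\ell(\varepsilon_i-N_i-\|\theta'\|_ng_i-V_i,\alpha)-\ell(\varepsilon_i,0)\}+\frac\lambda n\sum_j(|b_j+\theta_j'|-|b_j|)\tag{A.7}
$$
over $(\theta',\alpha)$ as above and $\|V\|_n\le(\langle g',\theta'\rangle_n)_+$.

Suppose (A.6) fails. Along a subsequence, we can then select realizations for which (A.7) is at most $J_*+o(1)$. We can also arrange that the empirical laws of $(\varepsilon_i,N_i,g_i)$ and $(b_j,g_j')$ converge to product laws, with convergence of the second moments of $N$, $g$ and $g'$.

Realize these laws on one probability space by Skorokhod's theorem, and take weak $L^2$ limits of the coordinates of $V$ and $\theta'$. Uniform integrability and lower semicontinuity give $s,\alpha,V,\Theta$ such that
$$
E\{\ell(\varepsilon-N-sZ-V,\alpha)-\ell(\varepsilon,0)\}+\kappa\lambda E(|B+\Theta|-|B|)\le J_*,
$$
$$
\sqrt\kappa\|\Theta\|\le s,\qquad\|V\|\le\{\kappa E(Z\Theta)\}_+,\qquad\big(\sqrt{s^2+EN^2},\alpha\big)\in\partial\mathcal O.
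$$
Here $N$ is a centered variable independent of $(\varepsilon,Z)$.

Replace $\Theta$ by $E(\Theta\mid B,Z)$, or by $E(\Theta\mid B)$ if $E(Z\Theta)<0$. By Jensen's inequality, $(s,\alpha,E(V\mid\varepsilon,Z),\Theta)$ then minimizes (2.2). Thus $s=\sigma$ and $|\alpha|<M_0$. The second constraint is an equality at a minimizer, which forces $V=E(V\mid\varepsilon,Z)$.

Consequently $E\{\ell(R-N,\alpha)-\ell(R,\alpha)\}=0$, where $R=W-\gamma\psi(W)$ has full support and is independent of $N$. If $N$ is not zero, equality in Jensen's inequality makes $\ell(\cdot,\alpha)$ affine near every point, which is false. So $N=0$ and $(\sigma,\alpha)\in\partial\mathcal O$, contradicting $|\alpha|<M_0$. ∎

### A.5 Proof of Theorems 3.1 and 3.2

Put $t_1=mT$. Compare (A.5) with (2.5), using that $\Gamma$ is 1-Lipschitz. The discrete Gronwall inequality gives
$$
|u_{t_1}-U_m(T)|\le2\mathcal R'(1)De^{2T}.
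$$
The function $U$ is 1-Lipschitz, so it satisfies (2.5) up to $O(1/m)$. The same argument shows that $U_m(T)\to U(T)$ as $m\to\infty$.

Fix $\iota>0$. Let $e_*$ denote $e(T)$ in the streaming case and $e_m(T)$ in the distributed case. Choose $m$ and $(L_t)$ as in Section 4.1, with $D$ small, and then choose $t_2>t_1$ large. By Lemmas A.1 and A.2, we can ensure that
$$
e':=\sigma\{\mathcal C(u_{t_2})-\mathcal C(u_{t_1})\}^{1/2}\in[e_*-\iota,e_*+\iota],\qquad P\big(\|\theta^{t_2}-\hat\theta\|_n\le\iota\big)\ge1-2\iota\tag{A.8}
$$
for large $n$.

*Lower bounds.* A $T$-pass algorithm yields a protocol among the $m$ blocks: write the memory state on the board at the end of each block. This uses $o(n^2)$ bits, since $m$ and $T$ are fixed. So it suffices to treat protocols.

Project the output onto the ball $\|\theta\|_n\le\sigma+1$. With probability tending to one, this does not increase its distance to $\theta^{t_2}$. Round the result, call it $\tilde\theta$, and append it to message $t_1$. Apply Proposition 4.1 up to turn $t_2$, with the later messages empty.

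Let $\tilde x^t$ be the sum of the retained Gaussian column increments up to turn $t$. Then
$$
\theta^{t_2}-\theta^{t_1}\approx\eta_{u_{t_2}}(\tilde x^{t_2})-\eta_{u_{t_1}}(\tilde x^{t_1}).
$$
Given $\mathcal F_{t_1}$, the right side has independent centered coordinates with bounded variances. By (A.3), its norm tends to $e'$. The vector $\tilde\theta-\eta_{u_{t_1}}(\tilde x^{t_1})$ is $\mathcal F_{t_1}$-measurable and has norm $O_P(1)$. By Chebyshev's inequality, the inner product of these two vectors tends to zero. Therefore
$$
\|\tilde\theta-\theta^{t_2}\|_n^2=e'^2+\|\tilde\theta-\theta^{t_1}\|_n^2+o_P(1).
$$
By (A.8), the error of the algorithm is at least $e_*-3\iota$ with probability at least $1-3\iota$ for large $n$. Since $\iota$ is arbitrary, both lower bounds follow.

*Upper bounds.* Output $\theta^{t_1}$. Since $\|\theta^{t_2}-\theta^{t_1}\|_n\to e'$, its error is at most $e_*+3\iota$ with probability at least $1-3\iota$ for large $n$. In the distributed case, Step 2 of Section A.3 computes it with $O(n\log n)$ bits.

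In the streaming case, $L_t=1$. When observation $i$ arrives, compute $\varepsilon_i=y_i-\mathbf x_i^{\rm T}\beta^*$ and the $i$th coordinates of $\zeta_1$ and $c_1$. Then add the contribution of row $i$ to $A_t^{\rm T}c_1$. Each turn thus reads its block once. The algorithm stores $O(m)$ vectors, clipped to $[-n,n]$ and rounded to multiples of $n^{-2}$. This takes $O(n\log n)$ bits and changes the output by $o_P(1)$. ∎

### A.6 Proof of Theorem 3.3

Put $k(d)=1-\Gamma(1-d)$, and let $d(t)$ be $1-U(t)$ or $1-U_m(t)$. For $t\ge1$,
$$
d(t)=\int k(d(t-s))\,\Lambda(ds),\tag{A.9}
$$
where $\Lambda$ is uniform on $[0,1]$ or on $\{0,1/m,\dots,1-1/m\}$. Its mean $\bar\Lambda$ is $1/2$ or $(1-1/m)/2$, respectively.

The function $k$ is increasing and 1-Lipschitz. Hence a supersolution of (A.9) that dominates $d$ on a unit interval dominates it afterwards, and similarly for subsolutions. This follows from Gronwall's inequality, or by induction in the discrete case. Since $0<d(t)\to0$, the initial comparison can be arranged by a time shift for each test function used below.

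(i) Let $W_1=\varepsilon-\sigma Z$ and $W_2=\varepsilon-\sigma Z_{1-d}$. Their difference is $N(0,2\sigma^2d)$ and is independent of their average. As $d\to0$, the density of the average converges uniformly to $f_W$. Since $E(W_1-W_2)_+=\sigma\sqrt{d/\pi}$ and $P(W\in\mathcal I)=\gamma\nu$,
$$
P(W_1,W_2\in\mathcal I)=\gamma\nu-\sigma\sqrt{d/\pi}\sum_{w\in\partial\mathcal I}f_W(w)+o(\sqrt d).
$$
The same calculation for $Y$ gives
$$
\kappa P(|Y_1|>\lambda,|Y_2|>\lambda)=\gamma\nu-\kappa\omega\sqrt{d/\pi}\,\{f_Y(\lambda)+f_Y(-\lambda)\}1(\lambda>0)+o(\sqrt d).
$$
With $s_0=\omega\sqrt{\gamma/\nu}$, formula (A.2) gives $\sigma^2\{1-\mathcal C(1-d)\}\sim s_0^2d$. By (A.2) and the chain rule,
$$
\Gamma'(1-d)=1-\frac{Ss_0}{\sqrt\pi\,\gamma\nu}\sqrt d+o(\sqrt d).
$$
Integrating, $k(d)=d-\{c+o(1)\}d^{3/2}$ with $c=s_0/C_*$.

For $\phi(t)=a^2/t^2$,
$$
\int k(\phi(t-s))\,\Lambda(ds)=\phi(t)+\{2\bar\Lambda a^2-ca^3+o(1)\}t^{-3}.
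$$
So $\phi$ is eventually a supersolution if $a>2\bar\Lambda/c$, and eventually a subsolution if $a<2\bar\Lambda/c$. Hence $\sqrt{d(T)}\sim2\bar\Lambda/(cT)$. The error is asymptotic to $s_0\sqrt{d(T)}\sim2\bar\Lambda C_*/T$.

(ii) Here $\ell''\le\|K\|_\infty/h$. Thus $Q=\gamma\psi'=\gamma\ell''/(1+\gamma\ell'')$ is bounded away from 1, and $\vartheta=EQ^2/EQ<1$. Since $k(d)\sim\vartheta d$, comparison with the functions $e^{-2r't}$, for $r'$ on either side of $r$, gives the stated rate. Jensen's inequality gives $\vartheta e^r\le1$.

For the last claim, substitute $u=w-\gamma\psi(w)$, so that $du=(1-Q)\,dw$. Then
$$
\gamma\nu(1-\vartheta)=\int Q(1-Q)f_W\,dw\le\bar f\,\big|\{u:\ell''(u,\alpha^\circ)>0\}\big|\le2qh\bar f.
$$

(iii) If $\lambda=0$, then $\eta=x/\nu$, so $\gamma\nu=\kappa$. The constraints in (2.2) reduce to $\|V\|\le\sqrt\kappa\,s$. They tighten as $\kappa\downarrow0$, so the minimizers remain bounded and $V\to0$.

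Every limit point of $(\sigma,\alpha^\circ)$ minimizes $E\{\ell(\varepsilon-sZ,\alpha)-\ell(\varepsilon,0)\}$. Conditioning on $Z$ shows that the unique minimizer is $s=0$, $\alpha_k=F^{-1}(\tau_k)$. Then $\psi(W)$ has a nonzero limit while $\gamma\psi(W)=V\to0$, so $\gamma\to0$. The $2q$ endpoints of $\mathcal I$ therefore converge in pairs to the quantiles, and $S\to2\sum_kf(F^{-1}(\tau_k))$. ∎

### A.7 Proof of Proposition 3.4

By Proposition 4.1 and Lemmas A.1 and A.2, the empirical law of $(b_j,\hat\theta_j)$ converges in $W_2$ to that of $(B,\eta(B,\omega Z))$. The variable $B+\eta$ is unbounded. So clipping $b+\hat\theta$ to $[-B_0,B_0]$ gives a limiting estimation error strictly below $\sigma$.

Starting from $\beta=0$, run proximal gradient descent on $J_n(\cdot,\alpha^\circ)$ with a slightly mollified loss. For any $c>0$, a number of steps independent of $n$ reaches $J_n\le J_*+c$ with probability tending to one. This remains true if sufficiently small independent Gaussian noise is added to each vector before it is multiplied by $A$ or $A^{\rm T}$. By Lemma A.2, the clipped output has estimation error at most some $\sigma'<\sigma$ with probability at least $1/2$.

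Write each matrix product as an increment of (T2) plus its correction term. By induction, this puts the method in the form of (T2), and the added noise makes the covariances nonsingular. The estimation error therefore has a deterministic limit, which is below $\sigma$ and depends on the model only through the limiting laws. Add independent Gaussian noise to obtain $\theta^0$ with $\|\theta^0\|_n\to\sigma$. Let $z^0$ be $A\theta^0$ minus its correction term.

Continue with the standard AMP iteration
$$
x^t=A^{\rm T}\psi(\varepsilon-z^t)+\nu\theta^t,\qquad\theta^{t+1}=\eta(x^t),\qquad z^{t+1}=A\theta^{t+1}-\gamma\psi(\varepsilon-z^t).
$$
In the variables $\varepsilon-z^t$, $\nu b+x^t$ and $b+\theta^t$, it uses only $(X,y)$ and takes one pass per step. To apply (T2), add small noise as before and let it tend to zero. The correction coefficients converge because each depends on a single nondegenerate Gaussian variable.

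By (2.3), the limiting variances of $z^t$ and $x^t$ remain $\sigma^2$ and $\omega^2$. The limiting correlations $\varrho_{s,t}$ of $x^s$ and $x^t$ satisfy $\varrho_{s+1,t+1}=\Gamma(\varrho_{s,t})$. Hence $\varrho_{s,t}\ge\Gamma^{s}(-1)$ for $t>s$, where the $s$-fold iterate $\Gamma^s(-1)$ increases to 1.

It follows that the limit of $J_n(\theta^t,\alpha^\circ)$ tends to $J_*$ as $t\to\infty$. Lemma A.2 then gives
$$
\|\theta^{s+1}-\hat\theta\|_n^2\le2\sigma^2\{1-\mathcal C(\Gamma^s(-1))\}+o_P(1).
$$
By the expansions of $k$ in Section A.6, the first term on the right is $O(s^{-2})$ if $h=0$ and $O(\vartheta^s)$ if $h>0$. Clipping and rounding as in Section A.5 give the memory bound. ∎
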